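# The $1/K$ denoising law for two-layer neural networks in the large-input teacher-student setup

Claude

*Autonomous unpublished manuscript*

## Abstract

When both layers of a sigmoidal network are trained by online stochastic gradient descent (SGD) on noisy labels, the final generalisation error has been observed to fall as $1/K$ with the number $K$ of hidden units. We prove this law for the differential equations that describe SGD in the limit of large Gaussian inputs, in the following settings.

For error-function networks and a teacher with $M$ orthogonal units of equal strength, we follow the dynamics through the specialisation plateau to infinite time. We compute the large-$K$ limit of $K\epsilon_g$ exactly, at every learning rate $\eta$ and noise variance $\sigma^2$ with $\eta\sigma^2<2$. The student starts from a random first layer and small second-layer weights of equal size. If $M\ge2$, its units also receive an arbitrarily weak overlap with the teacher's units, divided evenly among them.

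For arbitrary error-function teachers, we prove a lower bound of order $1/K$ on the time-averaged error. It holds on every trajectory with non-degenerate initial weights and a bounded second layer, and it matches the first result as $\eta\sigma^2\to0$.

Finally, we treat all smooth non-polynomial activations whose derivatives grow at most polynomially, at fixed width and small $\eta$ and $\eta\sigma^2$. A student that has nearly specialised with the correct signs equalises the weights of its redundant units, and keeps its allocation of units for ever.

---

Can extra hidden units make a network generalise better when the task does not need them? Goldt, Advani, Saxe, Krzakala and Zdeborová [1] found a simple model in which they do. A student with $K$ sigmoidal units learns by online SGD from a noisy teacher with $M\le K$ units. If both layers are trained, several student units attach to each teacher unit and share its output weight, and the final error decreases as $1/K$. They called this state the *denoising solution*.

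The evidence in [1] consists of simulations and an expansion around an assumed fixed point of the equations of online learning [2–4], in which the redundant units are exact copies. The theorem in [1] justifies those equations but does not determine where their solutions go. It therefore remained to show that the denoising solution is reached, to find its error beyond perturbation theory, and to decide whether another state could do better.

Later work addresses neighbouring questions. With a second layer frozen at $1/K$, the noise term in the equations is of order $1/K$, which gives mean-field limits over finite times [5, 6]. Milanesio et al. [7] calculate the leading-order error for general activations with $K=M$ and a frozen second layer. They list unequal widths and a trained second layer as open directions.

Another line of work shows that weak label noise moves SGD towards minima with a small Hessian trace [8–10], which suggests equal sharing of the output weights. The limit theorem of [10] needs a Hessian that is non-degenerate normal to the set of minima. This fails here, because separating two copies of a unit costs an error of only fourth order. The result of [9] allows such degeneracy, but concludes only that an approximate stationary point is visited. Without noise, redundant piecewise linear units were analysed in [11, 12].

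Our **main contributions**, all for the large-input equations, are the following.

*(i) We prove the denoising law at fixed learning rate and noise.* For error-function networks, orthogonal teachers of any size with units of equal strength, and the symmetric initial conditions of Sec. 2, we obtain the exact large-$K$ limit of $K\epsilon_g$ whenever $\eta\sigma^2<2$.

*(ii) We show that the rate $1/K$ cannot be improved.* For error-function networks, a lower bound on the time-averaged error holds for every teacher, width and learning rate. It requires only non-degenerate initial weights and a bounded second layer.

*(iii) We show that the fixed point assumed in [1] is always unstable.* In the state reached in (i), each unit keeps a finite angle to its teacher, and the deviations of different units are asymptotically orthogonal.

*(iv) We prove that noise selects equal sharing for smooth non-polynomial activations.* This result needs no symmetry, but it is local and requires small $\eta$ and $\eta\sigma^2$. In that regime, the uneven allocations described in [1] as long plateaus are permanent.

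## 1 Online learning with noisy labels

Inputs $X\in\mathbb R^N$ are standard Gaussian. The labels are $y=\sum_{m=1}^M v^*_m\,g(W^*_m\cdot X/\sqrt N)+\sigma\zeta$, with independent standard Gaussian noise $\zeta$. The student computes $\phi=\sum_{k=1}^K v_k\,g(\lambda_k)$, where $\lambda_k=W_k\cdot X/\sqrt N$. Each fresh sample produces the update

$$W_k\leftarrow W_k-\frac{\eta}{\sqrt N}(\phi-y)\,v_kg'(\lambda_k)X,\qquad v_k\leftarrow v_k-\frac\eta N(\phi-y)\,g(\lambda_k).$$

Only the overlaps of the rescaled weights $W/\sqrt N$ matter. We therefore represent the teacher by vectors $w^*_m\in\mathbb R^M$, and the student by $w_k=(R_k,Y_k)\in\mathbb R^M\times\mathbb R^K$. The matrix $\Sigma=YY^\top$ contains the overlaps of the components orthogonal to the teacher. The *order parameters* are $(R,\Sigma,v)$, and we write $Q_k=|w_k|^2$.

Let $\langle\cdot\rangle$ denote the average over a standard Gaussian $x=(\xi,z)\in\mathbb R^{M+K}$, with $L^2$ norm $\|\cdot\|$. Put

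$$\lambda_k=w_k\cdot x,\quad \rho_m=w^*_m\cdot\xi,\quad \phi^*=\sum_m v_m^*g(\rho_m),\quad \Delta=\phi-\phi^*,\quad \epsilon_g=\tfrac12\|\Delta\|^2 .$$

With $\psi_k=v_kg'(\lambda_k)$, define

$$H=\langle\psi\psi^\top\rangle,\quad D=\operatorname{diag}\langle\Delta\,v_kg''(\lambda_k)\rangle,\quad G=H+D,\quad B=\eta\langle(\sigma^2+\Delta^2)\psi\psi^\top\rangle .$$

In the time $t=\eta\times(\text{number of steps})/N$, the equations of motion of [1–4] become, after a Gaussian integration by parts,

$$\dot R=-\partial_R\epsilon_g,\qquad \dot v=-\partial_v\epsilon_g,\qquad \dot\Sigma=-G\Sigma-\Sigma G+B. \tag{1}$$

Equivalently, a smooth function $\Phi$ of the order parameters obeys

$$\dot\Phi=-\nabla\epsilon_g\cdot\nabla\Phi+\operatorname{tr}(B\,\partial_\Sigma\Phi), \tag{2}$$

where $\nabla$ is the gradient in $(w,v)$. We set

$$\tau=\eta\sigma^2/2,\qquad S=\operatorname{tr}H,\qquad J_m=\langle g'(\rho_m)^2\rangle ,$$

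so that $B\succeq2\tau H$. We assume throughout:

**(A1)** The function $g$ is smooth and not a polynomial, and each of its derivatives grows at most polynomially.

**(A2)** All $v^*_m$ and $w^*_m$ are non-zero, and no two of the $w_m^*$ are proportional.

**(A3)** The constants $\eta$ and $\sigma$ are positive.

All our results concern (1). For the sigmoidal activation $g(x)=\operatorname{erf}(x/\sqrt2)$, the order parameters of SGD converge to the solution of (1) at each fixed time as $N\to\infty$ [1, 5]. The results then describe SGD with $N\to\infty$ taken before $t\to\infty$.

## 2 Asymptotic generalisation error of wide sigmoidal networks

In this section $g(x)=\operatorname{erf}(x/\sqrt2)$.

**The denoising law.** Consider a teacher with $w_m^*\cdot w^*_n=T\delta_{mn}$ and $v^*_m=v^*>0$. Divide $K=ZM$ student units into $M$ groups of size $Z$, and start from

$$R_k=r\,w^*_m\ \text{ for $k$ in group $m$},\qquad \Sigma=I,\qquad v_k=v_0>0. \tag{3}$$

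This is the large-$N$ limit of standard Gaussian weights to which $rW^*_m$ has been added. The overlap $r>0$ may be arbitrarily small. For $M=1$ we also allow $r=0$, a purely random first layer. In that case the signs of the $v_k$ may be arbitrary, because $g$ is odd.

Let $\omega_0=T/(1+T)$. For $0<\tau<1$, define $\omega\in(\omega_0,1)$ by

$$\frac1\tau=\frac{1-\omega}{\omega-\omega_0}+\left(1-\sqrt{\frac{1-\omega^2}{1-\omega_0^2}}\right)^{-1}. \tag{4}$$

The right-hand side decreases from $\infty$ to $1$, so $\omega$ is unique. Set

$$\mathcal F=\frac1\pi\left[\arcsin\omega-\arcsin\omega_0+\frac{\tau(1-\omega)-(\omega-\omega_0)}{\sqrt{1-\omega_0^2}}\right]. \tag{5}$$

**Theorem 2.1.** *Fix $M,T,v^*,r$ as above, and any $\eta,\sigma$ with $\eta\sigma^2<2$. For each $K=ZM$, start (1) from (3) with any $0<v_0\le K^{-1/2}$. Then*

$$\lim_{Z\to\infty}\ \limsup_{t\to\infty}\ \big|K\epsilon_g(t)-(Mv^*)^2\mathcal F\big|=0 .$$

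*In the same sense, $Q_k\to\omega/(1-\omega)$, and the squared cosine between each student unit and the teacher unit of its group tends to $\omega_0/\omega$.*

The proof is in Sec. A of the supplemental material (SM). Neither $\eta$ nor $\sigma$ has to be small. For $T=1$,

$$\mathcal F=\frac{\eta\sigma^2}{2\sqrt3\,\pi}\Big(1-\tfrac43\tau+O(\tau^2)\Big),$$

and the first term gives the formula proposed for $M=1$ in Eq. (15) of [1].

**A matching lower bound.** We now drop all symmetry assumptions. A bar denotes the time average over $[0,t]$.

**Theorem 2.2.** *Consider any sigmoidal teacher satisfying (A2), and let $A=\sum_m|v_m^*|\sqrt{J_m}$. For each $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$ and the teacher, with the following property. For all $K,\eta,\sigma$, every solution of (1) with $\Sigma(0)\succ0$ and $\sup_t|v(t)|<\infty$ satisfies*

$$\bar\epsilon_g\ge\frac{\eta\sigma^2}{4}\,\bar S-o(1)\quad(t\to\infty),\qquad \liminf_{t\to\infty}\bar\epsilon_g\ \ge\ \frac{\eta\sigma^2A^2}{4K}\left(\frac{1-\delta}{1+C_\delta\sqrt\tau}\right)^2 . \tag{6}$$

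The first inequality is a fluctuation-dissipation bound. Like the relations of [13], it starts from a quantity whose time derivative averages out. For the teacher of Theorem 2.1, $\eta\sigma^2A^2/4$ is the leading term of $(Mv^*)^2\mathcal F$. The denoising state is therefore optimal up to a factor that tends to one as $\tau\to0$.

**Exact copies are unstable.** The ansatz in Sec. E of the supplement to [1] makes all units in a group identical. Such a state is never stable.

**Proposition 2.3.** *For any sigmoidal teacher and all $K,\eta,\sigma$, a fixed point of (1) with $w_j=w_k$ and $v_j=v_k\neq0$ for some $j\ne k$ is unstable.*

Both results are proved in SM Sec. B.

**Discussion.** Gradient noise can attract SGD towards networks with identical units [14]. In the present model it separates them. Since $\omega>\omega_0$, no unit in Theorem 2.1 approaches its teacher, however wide the student is. Each unit is steeper than its teacher and errs in a direction of its own, and only the average over a group is accurate. This is the model averaging proposed in [1], carried out by units that remain distinct.

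## 3 General activations: how SGD selects the denoising solution

The initial condition (3) gives all units the same output weight. We next show that noise also produces equal sharing from unequal weights. Fix any partition of the student units into groups $I_1,\dots,I_M$ of sizes $K_m\ge1$.

**Theorem 3.1.** *Assume (A1)–(A3) and fix $0<\beta\le1/K$. There are positive constants $d_0,\eta_0,\tau_0,C$, depending only on $g$, the teacher, $K$ and $\beta$, such that the following holds for $\eta\le\eta_0$ and $\tau\le\tau_0$. Suppose that initially, for all $m$ and $k\in I_m$,*

$$|w_k-w^*_m|\le d_0,\qquad \Big|\sum_{j\in I_m}v_j-v^*_m\Big|\le d_0,\qquad v_k/v_m^*\ge\beta .$$

*Then the solution of (1) exists for all times. For all sufficiently large $t$ it satisfies*

$$|w_k-w_m^*|\le C\tau^{1/4},\qquad |v_k-v^*_m/K_m|\le C\tau^{1/8},$$

$$\Big|\epsilon_g-\frac{\eta\sigma^2}{4}\sum_{m=1}^M\frac{J_m\,v_m^{*2}}{K_m}\Big|\le C\tau\,(\eta+\tau^{1/8}). \tag{7}$$

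We prove this in SM Sec. C. Combined with the global analysis behind Theorem 2.1, it gives a result at every finite width $K=ZM$ that tolerates asymmetric perturbations.

**Corollary 3.2.** *Take the sigmoidal networks and the initial state (3) of Sec. 2, with any $Z\ge1$, $v_0>0$ and $\sigma$. There are a neighbourhood of this state and an $\eta_1>0$ such that, for $\eta\le\eta_1$, all solutions starting in the neighbourhood satisfy the conclusions of Theorem 3.1 with $K_m=Z$.*

**Uneven allocations.** Theorem 3.1 applies to every allocation $(K_1,\dots,K_M)$. By the Cauchy–Schwarz inequality, the sum in (7) is at least $A^2/K$, with equality when $K_m\propto|v^*_m|\sqrt{J_m}$. Under the hypotheses of the theorem, SGD optimises the sharing within each group but never repairs a poor allocation between groups.

**The role of the activation.** Saturation plays no part in Theorem 3.1. The proof uses the fact that rescaling a unit's input weights changes its shape. The linear and ReLU activations, for which [1] saw no denoising, satisfy $g(s)=sg'(s)$ and lack this property.

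**Discussion.** Three limitations remain. For $M\ge2$ we need a weak initial overlap, and we do not treat independent Gaussian second-layer weights. Theorem 2.1 uses the exact symmetry of (3), and the robustness given by Corollary 3.2 is not uniform in $K$. We also make no claim about widths or training times that grow with $N$.

## References

[1] S. Goldt, M. S. Advani, A. M. Saxe, F. Krzakala and L. Zdeborová. Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup. *NeurIPS*, 2019. arXiv:1906.08632.

[2] M. Biehl and H. Schwarze. Learning by on-line gradient descent. *J. Phys. A*, 28:643–656, 1995.

[3] D. Saad and S. A. Solla. On-line learning in soft committee machines. *Phys. Rev. E*, 52:4225–4243, 1995.

[4] P. Riegler and M. Biehl. On-line backpropagation in two-layered neural networks. *J. Phys. A*, 28(20), 1995.

[5] R. Veiga, L. Stephan, B. Loureiro, F. Krzakala and L. Zdeborová. Phase diagram of stochastic gradient descent in high-dimensional two-layer neural networks. *NeurIPS*, 2022.

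[6] L. Arnaboldi, L. Stephan, F. Krzakala and B. Loureiro. From high-dimensional & mean-field dynamics to dimensionless ODEs. *COLT*, 2023. arXiv:2302.05882.

[7] F. Milanesio, A. Ingrosso and M. Osella. An analytical theory of auxiliary learning. arXiv:2609.29774, 2026.

[8] G. Blanc, N. Gupta, G. Valiant and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process. *COLT*, 2020.

[9] A. Damian, T. Ma and J. D. Lee. Label noise SGD provably prefers flat global minimizers. *NeurIPS*, 2021. arXiv:2106.06530.

[10] Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

[11] M. Zhou, R. Ge and C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. *COLT*, 2021. arXiv:2102.02410.

[12] W. Xu and S. S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. *COLT*, 2023.

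[13] S. Yaida. Fluctuation-dissipation relations for stochastic gradient descent. *ICLR*, 2019.

[14] F. Chen, D. Kunin, A. Yamamura and S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*, 2023. arXiv:2306.04251.

[15] R. Berthier, A. Montanari and K. Zhou. Learning time-scales in two-layers neural networks. arXiv:2303.00055, 2023.

[16] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna, 115–117, 1984.

[17] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed., Sec. 1.3. Springer, 2006.

[18] J. Chen. Optimal rate of convergence for finite mixture models. *Ann. Statist.*, 23:221–233, 1995.

---

# SUPPLEMENTAL MATERIAL

We abbreviate $\epsilon=\epsilon_g$. The positive constants $c,C$ may change from line to line.

In Secs. A and B, $g(x)=\operatorname{erf}(x/\sqrt2)$. Write $\kappa(s)=\arcsin s=\sum_j\kappa_js^j$, where $\kappa_j>0$ for odd $j$ and $\kappa_j=0$ for even $j$. For $u=w/\sqrt{1+|w|^2}$, and likewise $\tilde u$, the classical integrals [2, 3] are

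$$\langle g(w\cdot x)g(\tilde w\cdot x)\rangle=\tfrac2\pi\kappa(u\cdot\tilde u),\qquad \langle g'(w\cdot x)g'(\tilde w\cdot x)\rangle=\tfrac2\pi\sqrt{(1-|u|^2)(1-|\tilde u|^2)}\;\kappa'(u\cdot\tilde u). \tag{S1}$$

Since $g''(s)=-sg'(s)$, Eq. (2) gives

$$\dot Q_k=2D_{kk}+B_{kk}. \tag{S2}$$

Solutions exist for all times, because $|\dot v|\le C(1+|v|)$ and $|\dot Q_k|\le C(1+|v|)^4$.

## A Proof of Theorem 2.1

### A.1 Outline

Symmetry reduces (1) to six variables, in which the error is a sum of squared differences of monomials. This structure gives global convergence when the noise is dropped (Lemma A.1). For large $Z$, the noisy solution first follows the noiseless flow, with the second layer at its optimal value; a similar separation of time scales is studied in [15]. The case $r=0$ needs an extra argument (Lemma A.2). Afterwards only the spread within a group moves, and its equilibrium is (4).

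### A.2 Reduction to six order parameters

The state (3) is invariant under permutations within groups, and under simultaneous permutations of groups and teacher units. By uniqueness, so is the solution. Hence $v_k=V/Z$ and

$$w_k=\sum_{i=1}^5b_i\,e^i_k .$$

Here the $e_k^i$ are fixed unit vectors, orthogonal for different $i$, with Gram matrices $\Gamma^i_{jk}=e^i_j\cdot e^i_k$ as follows:

- $\Gamma^1$ and $\Gamma^3$ have all entries equal to $1$.
- $\Gamma^2$ and $\Gamma^4$ equal $1$ within groups and $-1/(M-1)$ between groups.
- $\Gamma^5$ equals $1$ on the diagonal, $-1/(Z-1)$ elsewhere within groups, and $0$ between groups.

Components 1 and 2 lie in the teacher's span, and $\Sigma=\sum_{i\ge3}b_i^2\Gamma^i$. Components 2 and 4 are absent if $M=1$, and component 5 is absent if $Z=1$.

The teacher corresponds to $V=v^*$ and $b^*=(\sqrt{T/M},\sqrt{T-T/M},0,0,0)$. The initial state has $V=Zv_0$, $b_{1,2}=rb^*_{1,2}$ and $(b_3^2,b_4^2,b_5^2)=(1,M-1,K-M)/K$.

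Put $Q=|b|^2$ and $u=b/\sqrt{1+Q}$, and define $u^*$ from $b^*$ in the same way. For a multi-index $n$, let $f_n=Vu^n$ and $f_n^*=v^*(u^*)^n$. Expanding (S1) gives

$$\epsilon=\frac12\sum_n\gamma_n(f_n-f_n^*)^2,\qquad \gamma_n=\frac{2M}\pi\kappa_{|n|}\frac{|n|!}{n!}\times\begin{cases}1-(1-M)^{1-n_2-n_4},&n_5=0,\\ Z^{-1}\big(1-(1-Z)^{1-n_5}\big),&n_5>0.\end{cases} \tag{S3}$$

All $\gamma_n$ are non-negative. Call $n$ *transverse* if $n_3+n_4+n_5>0$, in which case $f^*_n=0$, and *parallel* otherwise. A parallel $n$ has $\gamma_n>0$ exactly when $|n|$ is odd and, in addition, $n_2\ne1$ if $M\ge3$, or $n_2$ is even if $M=2$.

Let $X_i\ge0$ with $\sum_iX_i\le\varrho<1$. For any multi-index $\bar n$ and any set $\mathcal N$ of multi-indices,

$$\sum_{n\ge\bar n}\gamma_n|n|^2X^n\le CX^{\bar n},\qquad \sum_{n\in\mathcal N}\gamma_n|n|X^n\le C\sum_{n\in\mathcal N}\gamma_nX^n, \tag{S4}$$

with $C$ independent of $X$. The first bound holds because the series still converges when every $X_i$ is slightly increased. It is uniform in $Z$, and gains a factor $1/Z$ if $\bar n_5>0$. The second follows because $\{n\in\mathcal N:\gamma_n>0\}$ has finitely many minimal elements (Dickson's lemma).

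Define

$$\Lambda_0=\sum_n\gamma_nf_n(f_n-f^*_n),\qquad \Lambda_i=\sum_n\gamma_nn_if_n(f_n-f_n^*),\qquad \Lambda=\sum_{i=1}^5\Lambda_i .$$

Then $V\partial_V\epsilon=\Lambda_0$ and $b_i\partial_{b_i}\epsilon=\Lambda_i-u_i^2\Lambda$. For $i\ge3$, let $B_i$ be the trace of $B$ on the range of $\Gamma^i$, and set $B_1=B_2=0$.

In the time $s=t/K$, whose derivative we denote by a prime, Eq. (1) reads

$$V'=-Z^2\partial_V\epsilon,\qquad b_{1,2}'=-\partial_{b_{1,2}}\epsilon,\qquad (b_i^2)'=-2(\Lambda_i-u_i^2\Lambda)+B_i .$$

Summing gives $Q'=-2(1-|u|^2)\Lambda+\operatorname{tr}B$. The variables $p_i=b_i^2e^Q$ therefore satisfy

$$e^{-Q}p_i'=-2\Lambda_i+B_i+b_i^2\operatorname{tr}B. \tag{S5}$$

### A.3 Global convergence without noise

Setting $B=0$ gives a gradient flow. We also define this flow for $Z=\infty$: delete the terms with $n_5>0$ from (S3), and let $V$ minimise $\epsilon$ at the given $b$. It is analytic on $\{b_1>0\}$.

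**Lemma A.1.** *Let $B=0$, and let $b_2(0)>0$ if $M\ge2$. If $Z<\infty$, assume $V(0)>0$ and $b_1(0)\ge0$. If $Z=\infty$, assume $b_1(0)>0$ and $b_4(0)=0$. Then $(V,b)$ converges, with $V\to v^*$ and $u_i\to u_i^*$ for $i\le4$. Moreover $u_5\to0$ if $Z<\infty$, while $p_5$ is constant if $Z=\infty$.*

*Proof.* In this proof, constants may depend on $Z$ and on the initial state.

*Step 1: signs.* For $i\ge2$, $\epsilon$ has no term linear in $u_i$, so the hyperplane $b_i=0$ is invariant.

On bounded sets with $V,b_1,b_2\ge0$, we have $\partial_{u_1}\epsilon\le CV^2u_1-cV$ and $|\Lambda|\le CV$. Since $\partial_{b_1}\epsilon=(\partial_{u_1}\epsilon-u_1\Lambda)/\sqrt{1+Q}$, this gives

$$b_1'\ge V(c-Cb_1). \tag{S6}$$

Also $\partial_V\epsilon<0$ when $V=0$ and $b_1>0$. Thus $V,b_1>0$ for $s>0$, and along a bounded trajectory $b_1$ eventually stays away from zero. For $Z=\infty$, the bounds below hold on the maximal interval of existence, and so show that this interval is infinite.

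*Step 2: transverse terms.* For $i\ge3$ we have $\Lambda_i\ge0$, so $p_i$ is non-increasing by (S5). Hence $b_i^2\le Ce^{-Q}$. Integrating (S5) also shows that

$$P=\sum_{n\text{ transverse}}\gamma_nf_n^2\le\Lambda_3+\Lambda_4+\Lambda_5$$

is integrable in time.

*Step 3: $Q$ is bounded.* Let $\Theta=\langle\phi\phi^*\rangle=\sum_n\gamma_nf_nf_n^*\ge0$. Applying (S4) with $X_i=u_iu_i^*$ gives

$$\Lambda\ge\sum_n\gamma_n|n|f_n^2-C\Theta. \tag{S7}$$

Suppose first that $\epsilon\ge\frac12\|\phi^*\|^2$ at all times, which requires $Z<\infty$. Then $\Lambda_0=\|\phi\|^2-\Theta\ge\Theta$. So $V$ decreases and $\Theta$ is integrable. Since $Q'\le C\Theta$, the trajectory is bounded, and we can go to Step 5.

Otherwise, monotonicity of $\epsilon$ gives $c\le\Theta\le C$ and $\|\phi\|\le C$ from some time on. With $h(y)=y/\sqrt{1-y^2}$, the parallel terms of the sum in (S7) add up to

$$\frac{2M}\pi V^2\Big[h(u_1^2+u_2^2)+(M-1)\,h\Big(u_1^2-\frac{u_2^2}{M-1}\Big)\Big],$$

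where the second term is absent for $M=1$. By Step 2, $y=u_1^2+u_2^2$ tends to $1$ as $Q\to\infty$.

If $M\ne2$, the second term is bounded below, and $V\ge c$ because $\Theta\le CV$. If $M=2$, the bracket is at least $h(y)-h(u_2^2)\ge u_1^2h(y)/y$. In that case $Vu_1\ge c$, because every term of $\Theta$ contains $u_1$.

In both cases the sum diverges as $Q\to\infty$. Hence $Q'<0$ for large $Q$.

*Step 4: $V$ is bounded.* Let $\beta=1/3$ if $M\ge3$ and $\beta=0$ otherwise, and put $W=b_1^2+\beta b_2^2$. The bound on $\|\phi\|$ gives $Vu_1\le C$, and also $Vu_2^3\le C$ if $M\ge3$. So $W$ is small whenever $V$ is large.

With $j(n)=n_1+\beta n_2-1$, Eq. (S5) gives

$$(W-V^2/Z^2)'=2\sum_n\gamma_nj(n)f_n(f_n^*-f_n)-WQ'. \tag{S8}$$

This also holds for $Z=\infty$, where $\Lambda_0=0$ and $V^2/Z^2$ is read as zero.

Parallel terms with $\gamma_n>0$ have $j(n)\ge0$. If $j(n)>0$, then $u^n$ is divisible by $u_1^3$ or, for $M\ge3$, by one of $u_1^3$, $u_1u_2^2$ and $u_2^5$. By (S4), the parallel part of $\sum\gamma_nj(n)f_n^2$ is therefore at most $CW^2$.

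On the other hand, $\sum\gamma_nj(n)f_nf^*_n\ge cW$. For $M\le2$, use the monomial $u_1^3$ and $c\le\Theta\le CVu_1$. For $M\ge3$, use the four monomials of $(u_1^2+u_2^2)(u_1+u_2^3)$ and $c\le\Theta\le CV(u_1+u_2^3)$.

By (S4), the transverse terms contribute at least $-CP$ to (S8). Finally, $|WQ'|\le\frac c2W+CWQ'^2$, and $Q'^2\le C|b'|^2$ is integrable because the flow is a gradient flow. For small $W$ we obtain

$$(W-V^2/Z^2)'\ge-C(P+Q'^2).$$

As $W$ is bounded, this bounds $V$ when $Z<\infty$.

When $Z=\infty$ we have $u_4=0$, so all non-zero transverse terms contain $u_3$. Those with $j(n)>0$ contribute at least $-CV^2u_3^2W\ge-CPW$. Thus $(\log W)'\ge-C(P+Q'^2)$ for small $W$. This bounds $W$ from below, and hence $V$ from above.

*Step 5: the limit.* A trajectory of an analytic gradient flow that stays in a compact set converges to a critical point [16]. At this point $b_1>0$ by Step 1, so $V>0$, and all $\Lambda_i$ vanish. The transverse monomials $u_1u_i^2$ then force $u_3=u_4=0$, and also $u_5=0$ if $Z<\infty$. Furthermore,

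$$0=\Lambda_0\log\frac V{v^*}+\sum_{i\le2,\ u_i>0}\Lambda_i\log\frac{u_i}{u_i^*}=\sum_{n:\ \gamma_nf_n>0}\gamma_nf_n(f_n-f_n^*)\log\frac{f_n}{f_n^*}.$$

Every summand is non-negative, so $f_n=f_n^*$ whenever $\gamma_nf_n>0$. The monomials $u_1$ and $u_1^3$ give $V=v^*$ and $u_1=u_1^*$. The monomial $u_1u_2^2$ gives $u_2\in\{0,u_2^*\}$.

For $M\ge2$, the point with $u_2=0$ is the unspecialised plateau. Near it $\Lambda_2\le-(c-o(1))u_2^2$, so $p_2>0$ is increasing by (S5) and cannot tend to zero. Hence $u_2=u_2^*$. For $Z=\infty$ we have $\Lambda_5=0$, so $p_5$ is constant. ∎

### A.4 Leaving a purely random first layer

**Lemma A.2.** *In the setting of Theorem 2.1, let $M=1$ and $r=0$. There are $\delta,C>0$ such that, for all large $Z$, the noisy solution reaches a state with $b_1=\delta$, $Q\le2$, $b_5^2\ge1/4$ and $0<V\le C\sqrt Z$.*

*Proof.* Let $s_1\le\infty$ be the first time at which $b_1=\delta$, $Q=2$ or $b_5^2=1/4$. We work before $s_1$, with constants independent of $Z$ and of $\delta\le1$. The noise does not enter the equations for $V$ and $b_1$, so Step 1 above still applies.

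The monomial $u_5^3$ gives $\|\phi\|^2\ge cV^2/Z$. Since $V$ decreases whenever $\|\phi\|>\|\phi^*\|$, we get $|v|^2=V^2/Z\le C$. It follows that $G$ has operator norm at most $C(1+\sqrt\epsilon)$, and that $\operatorname{tr}B\le C(1+\epsilon)V^2/Z$.

For large $\epsilon$ we have $\Lambda_0\ge\epsilon$, so (2) gives

$$\dot\epsilon\le-\Lambda_0^2/|v|^2+\tfrac12\operatorname{tr}(GB)\le-c\epsilon^2+C\epsilon^{3/2}.$$

Initially $\|\phi\|^2=Kv_0^2/3\le1$. Hence $\epsilon\le C$ and $Vu_1\le C$.

The equations of motion give

$$(b_1^2)'-(1-u_1^2)(V^2/Z^2)'=2\sum_n\gamma_n\big[n_1-1-u_1^2(|n|-1)\big]f_n(f_n^*-f_n).$$

For small $\delta$ the parallel terms are non-negative, because $f_n\le C\delta^{n_1-1}\le f_n^*$ for $n_1\ge3$. The transverse terms fall into three classes:

- those with $n_1=0$ contribute at least $cV^2(u_3^2+1/Z)$;
- those with $n_1=1$ are non-negative;
- those with $n_1\ge2$ contribute at least $-C\delta^4V^2(u_3^2+1/Z)$, by (S4).

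For small $\delta$, the right-hand side is thus at least $cV^2/Z$.

Also $|\Lambda_i|\le CV\|\Delta\|$, so $|(u_1^2)'|\le C\sqrt Z$. For large $Z$ we conclude that

$$\big(b_1^2-(1-u_1^2)V^2/Z^2\big)'\ge cV^2/Z,\qquad\text{and so}\qquad\int_0^{s_1}\frac{V^2}Z\,ds\le C(\delta^2+1/Z).$$

By (S5), $(p_3+p_5)'\le CV^2/Z$ and $p_5'\ge-CV^2/Z$. Since $Qe^Q=p_1+p_3+p_5$, this gives

$$Q\le1+C(\delta^2+1/Z),\qquad b_5^2\ge1-C(\delta^2+1/Z).$$

For small $\delta$ and large $Z$, only the condition $b_1=\delta$ can therefore end the interval.

Suppose $s_1=\infty$ for some such $Z$. Then $V^2$ is integrable and has a bounded derivative, so $V\to0$. But $b_1$ stays away from zero by (S6), so $V'$ is eventually bounded below by a positive number. This is a contradiction. ∎

### A.5 Putting it all together

*Approach to the teacher.* If $r=0$, restart time at the state given by Lemma A.2. It suffices to prove the theorem along subsequences on which $b(0)$ converges. The limit satisfies the hypotheses of Lemma A.1 for $Z=\infty$ and has $b_5>0$. Also $V(0)\le C\sqrt Z$.

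Let $\hat V(b)$ minimise $\epsilon$ at fixed $b$. On compact subsets of $\{b_1>0\}$,

$$V'=-Z^2k(b)\,(V-\hat V(b)),\qquad k(b)=\sum_n\gamma_nu^{2n}\ge c .$$

So $|V|\le C\sqrt Z$ persists, and $\operatorname{tr}B\le CV^2(1+V^2)/Z$. The variables $(b_1,b_2,b_3^2,b_4^2,b_5^2)$ then move with speed at most $C(1+V^2)$. Consequently

$$|V-\hat V|\le C\sqrt Z\,e^{-cZ^2s}+CZ^{-2}. \tag{S9}$$

By Grönwall's inequality, these variables converge on bounded time intervals to the noiseless flow with $Z=\infty$. Put

$$y=(V-v^*,\,u_1-u_1^*,\,u_2-u_2^*,\,u_3,\,u_4),\qquad q=b_5^2 .$$

By Lemma A.1, for large $Z$ the solution reaches any prescribed neighbourhood of $y=0$, with $p_5$ close to a fixed number $p^0>0$.

*The slow variable.* Let $\bar u^2=\sum_{i\le4}u_i^2$. Then $|u|^2=(\bar u^2+q)/(1+q)$, so $p_5$ is increasing in $q$ at fixed $y$.

Split $\epsilon=\epsilon_0(y)+\epsilon_1$ according to whether $n_5=0$ or $n_5>0$. With $\varrho=\bar u^2-u_5^2/(Z-1)$, Eq. (S1) gives

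$$\epsilon_1=\frac{MV^2}{\pi Z}\big[\kappa(|u|^2)+(Z-1)\kappa(\varrho)-Z\kappa(\bar u^2)\big],\qquad S=\frac{2MV^2}{\pi Z}(1-|u|^2)\kappa'(|u|^2). \tag{S10}$$

The function $\epsilon_0$ has a non-degenerate minimum at $y=0$. This is seen from the monomials $u_1$, $u_1^3$, $u_1u_2^2$, $u_3$ and $u_1u_2u_4$.

Let $|y|$ be small and let $q$ range over a compact subset of $(0,\infty)$. Then $\epsilon_1$, its derivatives and $\operatorname{tr}B$ are $O(1/Z)$. Thus

$$\epsilon'\le-|\nabla_{V,b}\,\epsilon|^2+C/Z\le-c\,\epsilon+C/Z. \tag{S11}$$

Let $\chi=1-\kappa'(\varrho)/\kappa'(|u|^2)$. From (S10) and (S1), $\Lambda_5=qS\chi$, and the trace of $H$ on the range of $\Gamma^5$ is $(1-1/Z)S\chi$. The matrix $B-2\tau H$ is positive semidefinite, with trace $O(\epsilon/Z)$. Hence (S5) becomes

$$(\log p_5)'=2\tau S\chi\Big[\frac1q+\frac1\chi-\frac1\tau+O(\epsilon+1/Z)\Big]. \tag{S12}$$

At $y=0$ and $Z=\infty$, we have

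$$q=\frac{|u|^2-\omega_0}{1-|u|^2},\qquad \chi=1-\sqrt{\frac{1-|u|^4}{1-\omega_0^2}} .$$

The bracket in (S12) is then strictly decreasing in $q$. By (4) it vanishes exactly when $|u|^2=\omega$. Let $p^*$ be the corresponding value of $p_5$.

Choose $0<p_-<p_+$ with $p^0,p^*\in(p_-,p_+)$. Next choose $y_0$ small, and then $\epsilon_*$ so small that $\epsilon_0>\epsilon_*$ on $|y|=y_0$. By (S11) and (S12), the set

$$\{|y|\le y_0,\ \ \epsilon\le\epsilon_*,\ \ p_-\le p_5\le p_+\}$$

is forward invariant for large $Z$, and the solution enters it.

From now on, each estimate holds for all sufficiently large times, and $o(1)$ refers to $Z\to\infty$. Eq. (S11) gives $\epsilon=O(1/Z)$, so $|y|^2=O(1/Z)$. Since $S\chi\ge c/Z$, Eq. (S12) gives $|u|^2=\omega+o(1)$. This proves the claims about norms and angles.

*The constant.* Let $E(u_1,u_2)$ be the minimum of $\epsilon_0$ over $V$ at $u_3=u_4=0$. It has a non-degenerate minimum at the teacher.

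In the variables $u$, the gradient part of the flow is $-(1-|u|^2)(I-uu^\top)^2\nabla_u\epsilon$. Using (S9) and $\Lambda_3,\Lambda_4,\Lambda_5=O(1/Z)$, we find

$$(u_1,u_2)'=-\mathsf M\,\nabla E+O(1/Z),$$

with $\mathsf M$ uniformly positive definite. So $V,u_1,u_2$ end within $O(1/Z)$ of the teacher's values. In particular,

$$\Lambda=O(1/Z),\qquad \epsilon_0=\tfrac12(\Lambda_3+\Lambda_4)+o(1/Z).$$

For $i=3,4$ we now have $(b_i^2)'=-2\Lambda_i+B_i+O(Z^{-2})$. Here $\Lambda_i=(h_i+o(1))b_i^2$ with a constant $h_i>0$, and $ZB_i$ is within $o(1)$ of a constant. Therefore $\Lambda_i=B_i/2+o(1/Z)$, and

$$\epsilon_0=\frac{B_3+B_4}4+o(1/Z)=\frac\tau2S(1-\chi)+o(1/Z)=\frac{Mv^{*2}}{\pi Z}\,\tau(1-\omega)\kappa'(\omega_0)+o(1/Z).$$

By (S10),

$$\epsilon_1=\frac{Mv^{*2}}{\pi Z}\big[\kappa(\omega)-\kappa(\omega_0)-(\omega-\omega_0)\kappa'(\omega_0)\big]+o(1/Z).$$

Adding the two and multiplying by $K=MZ$ gives $(Mv^*)^2\mathcal F+o(1)$. ∎

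## B Proofs of Theorem 2.2 and Proposition 2.3

### B.1 The fluctuation-dissipation bound

Since $B\succeq0$, the matrix $\Sigma$ stays positive definite. Put $\mathcal I=\operatorname{tr}(H\Sigma^{-1})$. By (1) and (S2), the matrix $D$ cancels from the following derivative:

$$\frac d{dt}\Big(\log\det\Sigma+\sum_kQ_k\Big)=-2S+\operatorname{tr}(B\Sigma^{-1})+\operatorname{tr}B\ \ge\ -2S+2\tau(\mathcal I+S).$$

As $v$ is bounded, so is $\Delta$. Then (S2) gives $\dot Q_k\le C(1+Q_k)^{-1/2}$, so $Q_k=o(t)$. Also $\log\det\Sigma\le\sum_kQ_k$. Averaging over time yields

$$\bar{\mathcal I}+\bar S\le\bar S/\tau+o(1). \tag{S13}$$

At a fixed time, consider the vector field $h=Y^{-1}\psi$ and its Gaussian divergence $U=h\cdot z-\operatorname{div}_zh$. The teacher does not depend on $z$, so $\nabla_z\Delta=Y^\top\psi$. Integration by parts gives

$$\langle\Delta U\rangle=\langle\nabla_z\Delta\cdot h\rangle=S .$$

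We use the standard identity $\langle U^2\rangle=\langle|h|^2\rangle+\langle\operatorname{tr}[(\nabla_zh)^2]\rangle$ [17]. Since $\nabla_zh=Y^{-1}\operatorname{diag}(v_kg''(\lambda_k))\,Y$, it gives

$$\langle U^2\rangle=\mathcal I+\sum_kv_k^2\langle g''(\lambda_k)^2\rangle\le\mathcal I+S.$$

The last step uses $\langle g''(\lambda_k)^2\rangle=\frac{Q_k}{1+2Q_k}\langle g'(\lambda_k)^2\rangle$.

Apply the Cauchy–Schwarz inequality in $x$ and then in time. With (S13),

$$\bar S^2\le2\bar\epsilon\,(\bar{\mathcal I}+\bar S)\le2\bar\epsilon\,\big(\bar S/\tau+o(1)\big).$$

Since $\bar\epsilon$ is bounded, $\bar S\le2\bar\epsilon/\tau+o(1)$. This is the first part of (6).

### B.2 A lower bound on $S$

In terms of $u=w/\sqrt{1+|w|^2}$, Eq. (S1) gives

$$\langle g'(w\cdot x)^2\rangle^{1/2}=(1-|u|^2)\,j(|u|^2),\qquad j(y)=\sqrt{2/\pi}\,(1-y)^{-3/4}(1+y)^{-1/4}.$$

The function $j$ is positive and increasing on $[0,1)$.

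The points $\pm u^*_m$ are distinct by (A2). By the Weierstrass theorem, there is an odd polynomial $P$ on $\mathbb R^M$ such that

$$|P(a)|\le j(|a|^2)\quad(|a|<1),\qquad \operatorname{sign}(v_m^*)P(u^*_m)\ge(1-\delta)\,j(|u_m^*|^2).$$

Let $p(u)=(1-|u|^2)P(u^\parallel)$, where $u^\parallel$ denotes the first $M$ coordinates of $u$. Because $j$ is increasing,

$$\sum_mv_m^*p(u_m^*)\ge(1-\delta)A,\qquad \Big|\sum_kv_kp(u_k)\Big|\le\sum_k\sqrt{H_{kk}}\le\sqrt{KS}.$$

To compare the two sums, expand (S1) as

$$\epsilon=\frac1\pi\sum_{n\text{ odd}}\kappa_n\Big|\sum_kv_ku_k^{\otimes n}-\sum_mv_m^*(u_m^*)^{\otimes n}\Big|^2 .$$

The polynomial $p$ is odd, and its degree does not depend on $K$. Its coefficient tensors have norm at most $C_\delta\sqrt K$, because the identity matrix representing $|u|^2$ has Frobenius norm $\sqrt{M+K}$. The two sums therefore differ by at most $C_\delta\sqrt{K\epsilon}$, and

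$$(1-\delta)A\le\sqrt{KS}+C_\delta\sqrt{K\epsilon}.$$

By concavity, the same inequality holds for $\bar S$ and $\bar\epsilon$. Inserting $\bar S\le2\bar\epsilon/\tau+o(1)$ proves the second part of (6). ∎

### B.3 Instability of exact copies

At a fixed point, (S2) gives $D_{kk}=-B_{kk}/2<0$. Let $e\in\mathbb R^K$ be the unit vector that is antisymmetric under the exchange of $j$ and $k$. At the fixed point $He=0$, so $e^\top Ge=D_{kk}<0$.

The states that are symmetric under this exchange form an invariant set. On this set, $e$ is an eigenvector of $\Sigma$, and its eigenvalue $q$ obeys $\dot q\ge-2(e^\top Ge)\,q$. Add an arbitrarily small positive multiple of $ee^\top$ to $\Sigma$. Then $q$ grows at least exponentially until the solution leaves a fixed neighbourhood of the fixed point. ∎

## C Proofs of Theorem 3.1 and Corollary 3.2

### C.1 Outline

As in [11], we separate each group into an averaged unit and a spread around it. The averaged units relax quickly and carry the noise. The spread relaxes slowly but receives almost no noise, so it contributes little to the error. After a small correction, the output weights within a group obey a linear equation that equalises them at a rate of order $\tau$.

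### C.2 Non-degeneracy

The following lemma is an analogue of the strong identifiability used for mixture models [18].

**Lemma C.1.** *Let $a_m$ be scalars, $e_m$ vectors, and $\Gamma_m$ symmetric matrices with $v_m^*\Gamma_m\succeq0$. Under (A1) and (A2),*

$$\Big\|\sum_m\big[a_mg(\rho_m)+g'(\rho_m)\,e_m\cdot x+\tfrac12g''(\rho_m)\,x^\top\Gamma_mx\big]\Big\|\ge c\sum_m\big(|a_m|+|e_m|+|\Gamma_m|\big).$$

*Proof.* The coefficients range over a closed finite-dimensional cone. By compactness, it suffices to show that they all vanish when the sum does.

The Fourier transform of the $m$th bracket is a tempered distribution supported on the line $\mathbb Rw_m^*$. These lines meet only at the origin. Hence each transform is supported at the origin, and each bracket is a polynomial.

Fix $m$, and expand the bracket in the component $x_\perp$ of $x$ orthogonal to $w_m^*$. The quadratic part is $\frac12g''(\rho_m)x_\perp^\top\Gamma_mx_\perp$, and $g''$ is not a polynomial. So this quadratic form vanishes, and semidefiniteness gives $\Gamma_m\propto w_m^*w_m^{*\top}$. The linear part then gives $e_m\propto w_m^*$.

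What remains says that $ag(s)+bsg'(s)+b_2s^2g''(s)$ is a polynomial, for some numbers $a,b,b_2$. Suppose these are not all zero, and let $P(\mu)=a+b\mu+b_2\mu(\mu-1)$. For large $n$, differentiating $n$ times gives

$$P(s\partial_s+n)\,g^{(n)}=0 .$$

On each half-line, $g^{(n)}$ is therefore a combination of functions $|s|^{\mu-n}(\log|s|)^i$ with $P(\mu)=0$. For large $n$, every non-zero combination is unbounded near $0$. Since $g$ is smooth, $g^{(n)}=0$, which contradicts (A1). ∎

### C.3 Differential inequalities

For $k\in I_m$, define

$$\delta_k=w_k-w_m^*,\quad a_m=\sum_{k\in I_m}v_k-v_m^*,\quad e_m=\sum_{k\in I_m}v_k\delta_k,\quad \ell_m=\sum_{k\in I_m}v_k^2,\quad \zeta_k=\delta_k-\frac{v_ke_m}{\ell_m}.$$

Then $\sum_{k\in I_m}v_k\zeta_k=0$. Put

$$y=(a_m,e_m)_{m\le M},\qquad \mu=|y|,\qquad \nu^2=\sum_k|\zeta_k|^2,\qquad d=\mu+\nu .$$

We work where $v_k/v_m^*\ge\beta/2$ and $d,\eta,\tau$ are small.

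Let

$$\mathcal Ay=\sum_m\big[a_mg(\rho_m)+g'(\rho_m)\,e_m\cdot x\big],\qquad \Delta_2=\frac12\sum_m\sum_{k\in I_m}v_kg''(\rho_m)(\zeta_k\cdot x)^2 .$$

Taylor's theorem gives $\Delta=\mathcal Ay+\Delta_2+O(d(\mu+\nu^2))$ in $L^4$. Let $\Pi$ be the orthogonal projection onto the range of $\mathcal A$. By Lemma C.1, $\mathcal A$ is injective and

$$\|\Delta\|\asymp\|\Delta\|_{L^4}\asymp\mu+\nu^2,\qquad \|(1-\Pi)\Delta_2\|\ge c\nu^2 . \tag{S14}$$

In particular, $cd^2\le\|\Delta\|\le Cd$.

*The gradient term in (2).* Let $F(w)=\langle\Delta\,g(w\cdot x)\rangle$, with $\Delta$ held fixed. It and its derivatives are $O(\|\Delta\|)$ near the teacher's weights. Write $\mathcal D$ for the derivative along $-\nabla\epsilon$, so that $\mathcal Dv_k=-F(w_k)$ and $\mathcal Dw_k=-v_k\nabla F(w_k)$.

Let $\mathsf M$ be the diagonal map that multiplies $a_m$ by $K_m$ and $e_m$ by $\ell_m$. Expanding $F$ at $w_m^*$ gives

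$$\mathcal Dy=-\mathsf M\mathcal A^*\Delta+O(d\|\Delta\|),\qquad \mathcal D\zeta_k=O(d\|\Delta\|),\qquad \mathcal D\Delta_2=O(d^2\|\Delta\|). \tag{S15}$$

Using $\sum_{k\in I_m} v_k\zeta_k=0$ and $\mu\le C\|\Delta\|$, we also find

$$\mathcal D\nu^2=-2\sum_kv_k\zeta_k\cdot\nabla F(w_k)+O(\mu\nu\|\Delta\|)=-4\langle\Delta\,\Delta_2\rangle+O(d\epsilon). \tag{S16}$$

*The noise term in (2).* Let $J_{mn}=\langle g'(\rho_m)g'(\rho_n)\rangle$. This matrix is positive definite because $\mathcal A$ is injective. For $j\in I_m$ and $k\in I_n$,

$$B_{jk}=v_jv_k\,\tilde B_{mn}+O(d(\tau+\epsilon)),\qquad \tilde B_{mn}=2\tau J_{mn}+\eta\langle\Delta^2g'(\rho_m)g'(\rho_n)\rangle. \tag{S17}$$

*Two Lyapunov functions.* Define

$$\mathcal U=y\cdot\mathsf M^{-1}y\asymp\mu^2,\qquad \mathcal W=\nu^2-4\big\langle\Delta_2\ \mathcal A(\mathcal A^*\mathcal A)^{-1}\mathsf M^{-1}y\big\rangle\asymp\nu^2 .$$

Both are invariant under rotations of $z$, so they are functions of the order parameters. By (S15) and (S16),

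$$\mathcal D\mathcal U=-2\langle\Delta\,\mathcal Ay\rangle+O(d\epsilon),\qquad \mathcal D\mathcal W=-4\|(1-\Pi)\Delta_2\|^2+O(d\epsilon).$$

The noise term for $\mathcal U$ is $O(\tau+\eta\epsilon)$. The matrix $\partial_\Sigma\nu^2$ annihilates the restriction of $v$ to each group, so the leading part of (S17) does not act on $\nu^2$. The difference $\mathcal W-\nu^2$ is a cubic form in $(a,\delta)$, so its derivative in $\Sigma$ is $O(d)$. With (S14), we obtain

$$\dot{\mathcal U}\le-c\mu^2+C\nu^4+C\tau,\qquad \dot{\mathcal W}\le-c\nu^4+Cd(\epsilon+\tau). \tag{S18}$$

*The output weights.* Let $\tilde v_k=v_k-|\delta_k|^2/(2v_k)$. By (2),

$$\dot v_k=-F(w_m^*)-\delta_k\cdot\nabla F(w_k)+O(d^2\|\Delta\|),$$

$$\frac d{dt}\frac{|\delta_k|^2}{2v_k}=-\delta_k\cdot\nabla F(w_k)+\frac{B_{kk}}{2v_k}+O(d^2\|\Delta\|).$$

Let $x_k$ be $\tilde v_k$ minus its mean over $I_m$. Subtracting the two equations and using (S17) gives

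$$\dot x_k=-\tfrac12\tilde B_{mm}\,x_k+O(d^2\|\Delta\|+d\tau),\qquad \tfrac12\tilde B_{mm}\ge\tau J_m . \tag{S19}$$

### C.4 Putting it all together

*The solution never leaves.* Fix a small $\theta>0$, and let $\mathcal V=\mathcal W+\theta\,\mathcal U\asymp\nu^2+\theta\mu^2$. As long as $d\le\theta^2$ and $v_k/v_m^*\ge\beta/2$, Eq. (S18) gives

$$\dot{\mathcal V}\le-c(\nu^4+\theta\mu^2)+C\theta\tau\le-c\mathcal V^2+C\theta\tau, \tag{S20}$$

with constants independent of $\theta$. Thus $\mathcal V\le\max(\mathcal V(0),C\sqrt\tau)$. If $d_0$ and $\tau_0$ are small in terms of $\theta$, this keeps $d\le\theta^2/2$.

In the same region, $d^2\|\Delta\|\le C\theta^{-1/2}(\nu^4+\theta\mu^2)$. The first inequality in (S20) and an integration by parts give

$$\int_0^te^{-\tau J_m(t-t')}\big(d^2\|\Delta\|+d\tau\big)\,dt'\le C\theta^{-1/2}(\sup\mathcal V+\theta)+C\theta^2\le C\sqrt\theta .$$

Solving (S19), we find a factor $\alpha_m(t)\in(0,1]$ such that

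$$v_k(t)=\alpha_m(t)\,v_k(0)+(1-\alpha_m(t))\,v_m^*/K_m+O(\sqrt\theta).$$

For small $\theta$ this keeps $v_k/v_m^*\ge3\beta/4$. Neither constraint is ever reached, so the solution is global and the estimates hold at all times.

*The late-time state.* From now on $\theta$ is fixed, and each estimate holds for all sufficiently large $t$.

By (S20), $d\le C\tau^{1/4}$. The first inequality in (S18) then gives $\mu^2\le C\tau$, and hence $\epsilon\le C\tau$. The second gives $\dot{\mathcal W}\le-c\mathcal W^2+C\tau^{5/4}$, so $\nu^2$ and $d^2$ are $O(\tau^{5/8})$. Now (S19) yields $|x_k|\le C\tau^{1/8}$. This proves the bounds on $w_k$ and $v_k$. In particular, $\ell_m=\ell_m^*+O(\tau^{1/8})$ with $\ell^*_m=v_m^{*2}/K_m$.

*The error.* Split $y=(y^\parallel,e^\perp)$, where $e^\perp_m$ consists of the last $K$ coordinates of $e_m$. The matrix $\mathcal A^*\mathcal A$ is block diagonal for this splitting, and acts as $J\otimes I$ on $e^\perp$.

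The part $y^\parallel$ does not depend on $\Sigma$, so it receives no noise. By (S15),

$$\dot y^\parallel=-\mathsf M\mathcal A^*\mathcal A\,y^\parallel+O(\tau^{5/8}).$$

Within this error we may replace $\ell_m$ by $\ell^*_m$. The resulting constant matrix $\mathsf M\mathcal A^*\mathcal A$ has positive eigenvalues, so $y^\parallel=O(\tau^{5/8})$.

Let $\Xi_{mn}=e_m^\perp\cdot e_n^\perp$ and $\ell^*=\operatorname{diag}(\ell_m^*)$. Equations (2), (S15) and (S17) give

$$\dot\Xi=-\ell^*J\,\Xi-\Xi J\ell^*+2\tau\,\ell^*J\ell^*+O(\tau^{9/8}+\eta\tau).$$

The eigenvalues of $\ell^*J$ are positive, so $\Xi=\tau\ell^*+O(\tau^{9/8}+\eta\tau)$. Finally,

$$\epsilon=\tfrac12\operatorname{tr}(J\Xi)+O(\tau^{9/8})=\frac\tau2\sum_m\frac{J_mv_m^{*2}}{K_m}+O(\tau^{9/8}+\eta\tau),$$

which is (7). ∎

*Proof of Corollary 3.2.* By Lemma A.1, the flow with $B=0$ converges from (3) to the state $w_k=w_m^*$, $v_k=v^*/Z$. At some finite time it therefore satisfies the hypotheses of Theorem 3.1 strictly, with $\beta=1/(2K)$. On bounded sets $B=O(\eta)$. By continuous dependence on the initial state and on $\eta$, the same hypotheses hold at that time for all nearby initial states and all small $\eta$. Theorem 3.1 applies from then on. ∎
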